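# Semidefinite Regularizers Can Be Learned from Arbitrary Smoothed Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a semidefinite regularizer amounts to recovering an unknown linear map $\mathcal L:\mathbb R^{r\times r}\to\mathbb R^d$ from the images of unknown rank-$s$ matrices. Soh and Chandrasekaran proved that alternating minimization converges locally for this problem and left initialization open. We give a global algorithm. It applies to every map with a sufficiently small restricted isometry constant $\delta$, and to arbitrary well-conditioned codes after an inverse-polynomial Gaussian perturbation. The codes need no symmetry, isotropy or common distribution.

For constant rank and $\delta=d^{-\Omega(1)}$, the algorithm runs in polynomial time. This permits $d=r^{1+\alpha}$ for any fixed $\alpha>0$. For growing rank, or for constant rank and $d=O(r)$, it runs in quasi-polynomial time. We show that the data variety has approximate equations of low degree, find such equations by convex programming, and rebuild $\mathcal L$ from the tangent spaces that they determine. The same method learns quadratic generative models with arbitrary smoothed latent vectors from $r^{1+\alpha}$ outputs.

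## 1 Introduction

Convex regularizers are effective when they match the structure of the signal, and in many applications that structure has to be learned from examples. Dictionary learning does this for polyhedral regularizers. It writes the data as images of sparse vectors under an unknown linear map, and the image of the $\ell_1$ ball becomes the unit ball of the regularizer.

Soh and Chandrasekaran (2019) introduced the semidefinite counterpart. The data are $y_i=\mathcal L(X_i)$, where the *codes* $X_i\in\mathbb R^{r\times r}$ have low rank, and the unit ball is the image of the nuclear norm ball. Both the map and the codes are unknown, and the main interest is in the overcomplete regime $d\ll r^2$. They proved local linear convergence of an alternating method when $\mathcal L$ has the restricted isometry property (RIP) and the codes are suitably isotropic. They identify initialization as unresolved and ask for a data-driven procedure (their §1.3.1).

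The tools of dictionary learning do not transfer directly. Clustering relies on a finite set of atoms that recur across samples, whereas here the atoms form a continuum. Moment methods rely on a model for the distribution of the codes. We therefore ask:

> *Can an overcomplete semidefinite regularizer be recovered efficiently with no initial guess, no randomness in the map, and no distributional model for the codes?*

**Main Contributions.** We answer this question in the smoothed model of Spielman and Teng (2004). An adversary chooses the map and all the codes, and the factors of each code then receive Gaussian noise of size $\rho$.

**Informal Theorem (see Theorem 4.1).** *Let $\mathcal L$ satisfy RIP at rank $4s$ with constant $\delta\le(2s\kappa)^{-C_0}$, where $C_0$ is an absolute constant. Suppose that the nonzero singular values of the codes lie in $[1/\kappa,1]$. Then $\mathcal L$ can be recovered to error $\eta$, up to its unavoidable symmetries, with the following time and sample complexity.*

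1. ***Polynomial regime.*** *If $\delta=d^{-\alpha}$ with $\alpha\in(0,1]$, the cost is $(d/\rho\eta)^{O(s/\alpha^2)}$.*
2. ***Every rank.*** *For all admissible $s$ and $\delta$, the cost is at most $\exp\big(O(\kappa^4\log^3(d/\delta\rho\eta))\big)$.*

The algorithm learns the variety on which the data lie. We prove that RIP supplies low-degree polynomials that almost vanish on this variety and grow in every normal direction. A convex program finds such polynomials without knowing $\mathcal L$, and their gradients reveal the tangent spaces at held-out data points. Linear algebra on these tangent spaces then recovers $\mathcal L$.

**Quadratic Generative Models.** Symmetric rank-one codes give $y=(x^\top Q_1x,\dots,x^\top Q_dx)$, the output of a one-hidden-layer generator with quadratic activation. Chen, Li, Li and Zhang (2023) learn smoothed generators of this form when $d=\widetilde\Omega(r^2)$ and the law of $x$ is rotation invariant. Our theorem learns every generator with polynomially small RIP constant, including generators with $d=r^{1+\alpha}$, from arbitrary smoothed latent vectors.

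### 1.1 Related Work

**Dictionaries and Generators.** Global algorithms for overcomplete sparse dictionaries use clustering (Arora, Ge and Moitra, 2014) or high moments (Barak, Kelner and Steurer, 2015). Awasthi and Vijayaraghavan (2018) allow semirandom supports. For low-rank codes, the closest work is that of Soh and Chandrasekaran (2019). We remove their initial guess and their isotropy condition. In exchange, we perturb the codes, use more samples and require a smaller RIP constant. Ahuja et al. (2023) prove identifiability for polynomial generators with general latent distributions when the coefficient matrix has full column rank, which forces $d=\Omega(r^2)$ for quadratics.

**Learning Varieties.** Nonparametric tangent estimation needs a number of samples exponential in the intrinsic dimension (Aamari and Levrard, 2019). Approximately vanishing polynomials were proposed as a learning tool by Livni et al. (2013), and Kera and Hasegawa (2020) normalize them by their gradients. Our additions are a degree bound under RIP and a convex program whose solutions provably determine tangent spaces. The degree bound expands a rational version of singular value projection (Jain, Meka and Dhillon, 2010). The tangent guarantee uses an elementary variant of the relative anti-concentration inequality in Kane (2014).

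**Recovering Hidden Coordinates.** Kayal (2012) and Garg et al. (2019) recover hidden matrix coordinates from the Lie algebra of the determinant, the latter by splitting it into two matrix algebras. Cahill, Mixon and Parshall (2023) estimate Lie algebras from tangent spaces. Our final steps follow these ideas. They need an invertible change of coordinates, which we first obtain by lifting the data from dimension $d$ to dimension $r^2$.

### 1.2 Summary of Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Matrix spaces carry the Frobenius inner product. The $j$-th largest singular value is $\sigma_j$, the orthogonal projector onto $E$ is $P_E$, and the derivative is $\mathrm D$. Transposition never includes complex conjugation. We set $x\circ z=(xz^\top+zx^\top)/2$, and $A\otimes B$ denotes the map $Z\mapsto AZB^\top$. The space of traceless real $r\times r$ matrices is $\mathfrak{sl}$. Implicit constants are absolute.

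## 2 Learning a Regularizer from Low-Rank Codes

**Data Model.** Let $1\le s\le r/2$ and $\rho\in(0,1]$. We observe
$$y_i=\mathcal L(X_i)+\xi_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
where $\mathcal L:\mathbb W\to\mathbb R^d$ is linear. There are two models.

- In the *general model*, $\mathbb W=\mathbb R^{r\times r}$ and $X_i=U_iV_i^\top$, where $U_i=\bar U_i+\rho G_i$ and $V_i=\bar V_i+\rho G_i'$ are $r\times s$ matrices.
- In the *symmetric model*, $\mathbb W$ is the space of symmetric matrices, $s=1$, and $X_i=x_ix_i^\top$ with $x_i=\bar x_i+\rho g_i$.

The perturbations have independent standard Gaussian entries. The centers $\bar U_i,\bar V_i,\bar x_i$ are arbitrary, with operator norm at most one. The map, the centers and the errors $\xi_i$ are fixed before the perturbations are drawn. Some perturbation is necessary, since otherwise all the codes could be equal.

Let $\mathcal X_\kappa$ be the set of rank-$s$ matrices in $\mathbb W$ whose nonzero singular values lie in $[1/\kappa,1]$. The tangent space to the rank-$s$ matrices at $X$ is
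$$T_X=\{\dot UV^\top+U\dot V^\top\}\quad\text{or}\quad T_X=x\circ\mathbb R^r.$$
Its dimension is $p=s(2r-s)$ or $p=r$, respectively. We abbreviate $T_i=T_{X_i}$.

**Assumption 2.1 (Restricted Isometry).** Every $Z\in\mathbb W$ of rank at most $4s$ satisfies $\big||\mathcal LZ|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$, where $0<\delta\le(2s\kappa)^{-C_0}$ and $C_0$ is a sufficiently large absolute constant.

Set $\Delta=\mathcal L^*\mathcal L-I$. Polarization gives $|\langle E',\Delta E\rangle|\le\delta$ for unit rank-one $E,E'\in\mathbb W$. Expanding in rank-one matrices, we obtain
$$|\mathcal LZ|\le2\|Z\|_*,\qquad\|\mathcal L^*w\|\le2|w|,\qquad\|\Delta Z\|\le\delta\|Z\|_*. \tag{1}$$
For complex arguments these bounds hold with an extra factor of two. The assumption also implies $d\ge r$.

**Recovery Goal.** A *rank-preserver* is a map $Z\mapsto AZB^\top$ or $Z\mapsto AZ^\top B^\top$ with $A,B$ real and invertible. In the symmetric model we require $A=B$. For a rank-preserver $\mathcal M$, the pairs $(\mathcal L,X_i)$ and $(\mathcal L\mathcal M,\mathcal M^{-1}X_i)$ produce the same data, so we recover $\mathcal L$ up to such a map. This is the equivalence class to which Soh and Chandrasekaran attach a unique regularizer by operator scaling.

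**Tame Computations.** For an accuracy $\eta\in(0,1)$ and a failure probability $\beta\in(0,1)$, put
$$\Gamma=d/(\delta\rho\eta\beta).$$
The algorithm knows $r,s,\kappa,\delta,\rho,\eta,\beta$, and we count real arithmetic operations. A linear map is *tame* if its nonzero singular values lie in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$.

We use two standard perturbation facts (Stewart and Sun, 1990). First, if a tame map of known rank is given to a sufficiently small error $\tau\le\Gamma^{-O(1)}$, then a truncated singular value decomposition gives its pseudoinverse, kernel and range to error $\Gamma^{O(1)}\tau$. Second, an orthonormal basis of a perturbed subspace is correspondingly close to some orthonormal basis of the exact subspace.

A *tame computation* consists of a bounded number of rounds of these operations, sums, products and normalizations, on objects of dimension and norm $\Gamma^{O(1)}$. It must be correct for every choice of orthonormal bases. Such a computation amplifies input errors by at most $\Gamma^{O(1)}$.

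## 3 Warmup: Learning a Quadratic Generator

The symmetric model shows why tangent spaces determine the map.

**Lemma 3.1.** *Suppose that any $r$ of the vectors $x_0,\dots,x_r$ form a tame invertible matrix. Given the vectors $\mathcal L(X_i)$ and the subspaces $\mathcal L(T_i)$, a tame computation returns $\mathcal L\mathcal M$ for a tame rank-preserver $\mathcal M$.*

*Proof.* For $i\ne j$, a tame change of basis turns $T_i$ and $T_j$ into coordinate subspaces, and $\mathcal L$ is nearly isometric on $T_i+T_j$. Hence $2I-P_{\mathcal L(T_i)}-P_{\mathcal L(T_j)}$ is tame, and its kernel is the line $\ell_{ij}=\mathbb R\,\mathcal L(x_i\circ x_j)$. We also know $\ell_{ii}=\mathbb R\,\mathcal L(X_i)$.

Write $x_0=\sum_{j=1}^rf_j$ with $f_j\in\mathbb Rx_j$. The length of $f_j$ is at least the distance from $x_0$ to the span of $\{x_i:i\ne0,j\}$. Thus $A=[f_1,\dots,f_r]$ is tame and invertible. Now
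$$\mathcal L(X_0)=\sum_{j=1}^r\mathcal L(x_0\circ f_j),\qquad\mathcal L(x_0\circ f_j)=\sum_{i=1}^r\mathcal L(f_i\circ f_j).$$
The first sum is the decomposition along the lines $\ell_{0j}$, whose unit vectors form a tame basis of $\mathcal L(T_0)$. The second is the decomposition along the lines $\ell_{ij}$ in $\mathcal L(T_j)$. Two rounds of linear solves therefore give every $\mathcal L(f_i\circ f_j)$, and hence the map $Z\mapsto\mathcal L(AZA^\top)$. ∎

It remains to find the tangent spaces. With polynomially many samples, a data point may have no useful neighbors, so local averaging is unavailable. Exact equations for the variety would suffice, but counting monomials guarantees them only in degree about $r^2/d$. We use approximate equations of much lower degree.

## 4 Main Results for General Low-Rank Codes

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property in both models. Suppose that Assumption 2.1 holds and $|\xi_i|\le\Gamma^{-C}$ for all $i$. Set*
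$$k=\left\lceil\frac{C\log\Gamma}{\log(1/\delta)}\cdot\min\left\{s\left\lceil\frac{\log r}{\log(1/\delta)}\right\rceil,\ \kappa^4\log\Gamma\right\}\right\rceil,\qquad n=\lceil d^{Ck}\Gamma^C\rceil. \tag{2}$$
*Given $y_1,\dots,y_n$, the algorithm runs in time $\mathrm{poly}(n)$ and outputs $\widehat{\mathcal L}$. Outside an event of probability $\beta$, if all the codes lie in $\mathcal X_\kappa$, then*
$$\|\widehat{\mathcal L}\mathcal M-\mathcal L\|\le\eta$$
*for some tame rank-preserver $\mathcal M$.*

- **Discussion of the Running Time.** If $\delta=d^{-\alpha}$ with $\alpha\le1$, the first term of the minimum gives $n=\Gamma^{O(s/\alpha^2)}$. The second term always gives $n\le\exp(O(\kappa^4\log^3\Gamma))$.
- **Discussion of the Dimension.** A Gaussian map satisfies RIP at rank $4s$ with high probability once $d$ exceeds a constant multiple of $sr\delta^{-3}$, by the covering argument of Candès and Plan (2011). For constant $s$ and $\kappa$, the polynomial regime thus reaches $d=r^{1+\alpha}$, and the quasi-polynomial regime reaches $d=O(r)$. No linear map with $d<p$ is injective on rank-$s$ matrices.
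- **Discussion of the Codes.** The spectral condition holds with probability $1-\beta$ if, for example, the unperturbed codes have $s$ singular values in $[2/\kappa,1/2]$ and $\rho\le c/(\kappa\sqrt{r+\log(n/\beta)})$ for a small constant $c$.

### 4.1 Stage I: Tangent Space Learning

Let $\phi(y)$ be the vector of monomials of degree at most $k$. Its length is $D\le(d+1)^k$. A matrix $S\succeq0$ represents the system of polynomials $S^{1/2}\phi$. Define
$$t_S(y)=1+\phi(y)^\top S\phi(y),\qquad H_S(y)=\mathrm D\phi(y)^\top S\,\mathrm D\phi(y).$$
Both are affine in $S$. With $\varepsilon=\Gamma^{-C_2}$ for a large constant $C_2$, consider the constraint
$$\operatorname{tr}\Big[\big(I+\varepsilon^2H_S(y)/t_S(y)\big)^{-1}\Big]\le p+\tfrac13. \tag{3}$$
It asks for derivatives much larger than the values in all but about $p$ directions. The constraint is convex in $S$. Indeed, multiplying by $t=t_S(y)$ gives $t^2\operatorname{tr}[(tI+\varepsilon^2H_S)^{-1}]\le(p+\frac13)t$, and $(t,Y)\mapsto t^2\operatorname{tr}Y^{-1}$ is jointly convex on $Y\succ0$.

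Stage I has three steps.

1. Draw $\lceil\sqrt n\rceil$ *training* indices and $N$ *anchor* indices independently and uniformly from $\{1,\dots,n\}$.
2. Using only the training data, find any $\widehat S\succeq0$ that satisfies (3) at every training point.
3. At each anchor, output the span $\widehat E_i$ of the bottom $p$ eigenvectors of $H_{\widehat S}(y_i)$.

The next proposition shows that the program is feasible.

**Proposition 4.2 (Approximate Equations).** *Suppose that Assumption 2.1 holds and that the constant $C$ in (2) is a sufficiently large multiple of $C_2^2$. There is a polynomial map $F:\mathbb R^d\to\mathbb R^d$ of degree at most $k$, with coefficients bounded by $\Gamma^{O(k)}$, such that*
$$\sigma_{d-p}\big(\mathrm DF(y)\big)\ge\frac{4\sqrt d}{\varepsilon}\max\{1,|F(y)|\}$$
*whenever $|y-\mathcal LX|\le\Gamma^{-C}$ for some $X\in\mathcal X_\kappa$.*

The proof is deferred to §A. The algorithm need not find this particular $F$, because any feasible solution identifies the tangent spaces.

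**Theorem 4.3 (Tangent Recovery).** *Fix a constant $C_1$ and let $N\le\Gamma^{C_1}$. For suitable constants $C_2$ and $C$, the following holds in the setting of Theorem 4.1, outside an event of probability $\beta/2$. The anchors are distinct and, if all the codes lie in $\mathcal X_\kappa$, then $\|P_{\widehat E_i}-P_{\mathcal L(T_i)}\|\le\Gamma^{-C_1}$ at every anchor. Stage I takes time $\mathrm{poly}(n)$.*

The proof is deferred to §B.

### 4.2 Stage II: Reconstruction of the Map

**Theorem 4.4 (Reconstruction).** *There is an absolute constant $C'$ such that the following holds for any $N=\lceil C'r^4\log\Gamma\rceil$ fixed distinct indices. Given $\mathcal L(X_i)$ and $\mathcal L(T_i)$ at these indices, a randomized tame computation returns $\mathcal L\mathcal M$ for a tame rank-preserver $\mathcal M$. It fails with probability at most $\beta/2$ over the perturbations and its own randomness.*

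The proof, given in §C, has four steps.

- **Step 1: Lifting.** Linear functionals on the $T_i$ that agree on pairwise intersections come from a single matrix. Solving for them lifts the data to $\mathbb R^{r^2}$, where the unknown map becomes invertible.
- **Step 2: Symmetries.** The linear maps that send each lifted point into its tangent space form a conjugate of $\{A\otimes I+I\otimes B\}$.
- **Step 3: Splitting.** Products of these maps separate left multiplications from right multiplications.
- **Step 4: Coordinates.** An irreducible representation of each factor supplies row and column coordinates.

*Proof of Theorem 4.1.* The anchors are chosen independently of the perturbations, so Theorem 4.4 applies to them. It amplifies errors by a fixed power of $\Gamma$. Choose $C_1$ much larger than that exponent and apply Theorem 4.3, with $C\ge C_1$. Run the reconstruction on $(y_i,\widehat E_i)$. For a tame rank-preserver $\mathcal M$, the output satisfies $\|\widehat{\mathcal L}\mathcal M^{-1}-\mathcal L\|\le\Gamma^{O(1)-C_1}\le\eta$. ∎

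**Remark 4.5.** It suffices that $B\mathcal L$ satisfies Assumption 2.1 for some unknown invertible $B$ with $\|B^{\pm1}\|\le\lambda$, provided that $\Gamma$ is multiplied by $\lambda$. The map $F\circ B$ then witnesses feasibility, and the other steps use only polynomial conditioning on matrices of rank at most $4s$. In particular, the theorem covers every well-conditioned injective map.

## 5 Conclusion

We have shown that a semidefinite regularizer can be recovered globally from arbitrary smoothed codes, for every map with a sufficiently small RIP constant. The proof uses the geometry of the data variety and needs no information about the moments of the codes.

Our guarantee is polynomial only for constant rank and polynomially small $\delta$. Polynomial time at $d=O(r)$ or at growing rank remains open, as does an RIP constant independent of $s$ and $\kappa$. We also do not analyze alternating minimization from a random start.

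## References

- Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*.
- Ahuja, K., Mahajan, D., Wang, Y. and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
- Arora, S., Ge, R. and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
- Awasthi, P. and Vijayaraghavan, A. (2018). Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*.
- Barak, B., Kelner, J. and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
- Cahill, J., Mixon, D. and Parshall, H. (2023). Lie PCA: Density estimation for symmetric manifolds. *Applied and Computational Harmonic Analysis*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*.
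- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*.
- Chen, S., Li, J., Li, Y. and Zhang, A. (2023). Learning polynomial transformations via generalized tensor decompositions. *STOC*. arXiv:2204.04209.
- Garg, A., Gupta, N., Kayal, N. and Saha, C. (2019). Determinant equivalence test over finite fields and over $\mathbb Q$. *ICALP*.
- Jain, P., Meka, R. and Dhillon, I. (2010). Guaranteed rank minimization via singular value projection. *NeurIPS*.
- Kane, D. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*.
- Kayal, N. (2012). Affine projections of polynomials. *STOC*.
- Kera, H. and Hasegawa, Y. (2020). Gradient boosts the approximate vanishing ideal. *AAAI*.
- Livni, R., Lehavi, D., Schein, S., Nachlieli, H., Shalev-Shwartz, S. and Globerson, A. (2013). Vanishing component analysis. *ICML*.
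- Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Mathematika*.
- Soh, Y. S. and Chandrasekaran, V. (2019). Learning semidefinite regularizers. *Foundations of Computational Mathematics*. arXiv:1701.01207.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM*.
- Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

## A Proof of Proposition 4.2: Approximate Equations

Put $\gamma=\delta^{1/3}$ and $b=16s$. Assumption 2.1 gives $\gamma\le\kappa^{-4}/200$. Let $\mathbb B(X,a)$ be the operator-norm ball of radius $a$ about $X$ in the complexification of $\mathbb W$.

### A.1 A Rational Substitute for Rank Truncation

**Lemma A.1.** *For $\zeta\in(0,\delta/2]$, there is a real rational map $\Psi$ on $\mathbb W$, with scalar denominator $h$, whose numerator and denominator have degree at most*
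$$\ell=O\big(\min\{s\lceil\log r/\log(1/\delta)\rceil,\ \kappa^4\log(r/\zeta)\}\big),$$
*and which has the following properties for every $X\in\mathcal X_\kappa$.*

1. *On $\mathbb B(X,\gamma)$ we have $(2\kappa)^{-\ell}\le|h|\le2^\ell$ and $\|\Psi\|_*\le b$.*
2. *We have $\|\Psi(X)-X\|_*\le\zeta$, and $\mathrm D\Psi(X)[Z]=0$ for every real $Z\perp T_X$.*

*Proof.* For $M\in\mathbb B(X,\gamma)$, let $A=MM^\top$. Then $\|A-XX^\top\|\le3\gamma$, and $XX^\top$ is real symmetric with spectrum in $\Sigma=\{0\}\cup[\kappa^{-2},1]$. Hence
$$\|(z-A)^{-1}\|\le\big(\operatorname{dist}(z,\Sigma)-3\gamma\big)^{-1}\quad\text{whenever }\operatorname{dist}(z,\Sigma)>3\gamma. \tag{4}$$
By continuity, $A$ has $s$ *large* eigenvalues within $3\gamma$ of $[\kappa^{-2},1]$, and its other eigenvalues have modulus at most $3\gamma$. Let $R$ be the spectral projector of the large eigenvalues. Integrating (4) over $|z|=\kappa^{-2}/2$ gives $\|I-R\|\le2$, so $\|R\|_*\le3s$. We give one construction for each term of the minimum.

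**Rational construction.** Let $j\ge1$ be the least integer with $(12\gamma\kappa^2)^j\le(100r)^{-2}$. Since $12\gamma\kappa^2\le\sqrt\gamma$, we have $j=O(\lceil\log r/\log(1/\delta)\rceil)$. Writing $[t^a]$ for the coefficient of $t^a$, define
$$h(M)=[t^s]\det(I+tA^j),\qquad\Psi(M)=\frac{[t^{s-1}]\,A^j\operatorname{adj}(I+tA^j)\,M}{h(M)}.$$
Both degrees are at most $\ell=2js+1$.

Let $t$ be uniform on the circle $|t|=1/(100r(6\gamma)^j)$. Put $w_t=t^{-s}\det(I+tA^j)$ and $\omega_t(z)=tz^j/(1+tz^j)$. Cauchy's formula gives
$$h=\mathbb E[w_t],\qquad h\Psi=\mathbb E[w_t\,\omega_t(A)]\,M.$$
We have $|tz^j|\le1/(100r)$ for $|z|\le6\gamma$, and $|tz^j|\ge100r$ for $|z|\ge\kappa^{-2}/2$. Thus $w_t$ equals $\prod_{\lambda\text{ large}}\lambda^j$ times a factor within $0.02$ of one. This proves the bounds on $h$ and shows that $|w_t|\le2|h|$.

Next integrate the resolvent against $\omega_t$ on $|z|=6\gamma$, and against $1-\omega_t$ on $|z|=\kappa^{-2}/2$. The second function is holomorphic outside its circle and vanishes at infinity. By (4),
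$$\|\omega_t(A)(I-R)\|\le\frac2{99r},\qquad\|(I-\omega_t(A))R\|\le\frac2{99r}.$$
Hence $\|\omega_t(A)\|_*\le3s+1$. Since $\|M\|\le2$, we get $\|\Psi(M)\|_*\le16s$.

For real $M$, the map $\Psi$ keeps the singular vectors and multiplies $\sigma_i$ by
$$\sum_{|J|=s,\ i\in J}\ \prod_{a\in J}\sigma_a^{2j}\ \Big/\ \sum_{|J|=s}\ \prod_{a\in J}\sigma_a^{2j}.$$
If $Z\perp T_X$, then $X$ and $Z$ have orthogonal row spaces and orthogonal column spaces. It follows that $\Psi(X+\tau Z)=X+O(\tau^2)$, which proves part 2.

**Polynomial construction.** Let $h=1$ and $\Psi(M)=\psi(A)M$, where
$$\psi(z)=\sum_{i\ge L/(2\kappa^2)}\binom Liz^i(1-z)^{L-i}.$$
If $\operatorname{dist}(z,\Sigma)\le6\gamma$, then $|z|+|1-z|\le1+12\gamma$. The ratio $|z|/(|z|+|1-z|)$ is at most $\kappa^{-2}/4$ near zero and at least $3\kappa^{-2}/4$ near $[\kappa^{-2},1]$. Hoeffding's bound for binomial tails shows that $|\psi|$ in the first region, and $|1-\psi|$ in the second, are at most
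$$e^{12\gamma L}e^{-L/(8\kappa^4)}\le e^{-L/(16\kappa^4)}.$$
Integrating over the boundaries of these regions gives $\|\psi(A)-R\|\le\gamma^{-1}e^{-L/(16\kappa^4)}$. This is at most $\zeta/r$ for some $L=O(\kappa^4\log(r/\zeta))$. Part 1 and the first claim of part 2 follow. Since $\psi(0)=0$, we also have $\Psi(X+\tau Z)=\Psi(X)+O(\tau^3)$ for $Z\perp T_X$. ∎

### A.2 A Decoder of Low Degree

Fix $X\in\mathcal X_\kappa$ and put $\vartheta=\gamma/(8\delta b)$. Assumption 2.1 gives $\vartheta\ge\delta^{-1/2}\ge2$. For $M\in\mathbb B(X,\gamma/4)$ and complex $|\theta|\le\vartheta$, consider the equation
$$Y=\Psi(M-\theta\Delta Y),\qquad\|Y\|_*\le b. \tag{5}$$
Iterating (5) would make the degree grow exponentially. We expand its solution in $\theta$ instead.

By (1), the argument of $\Psi$ stays in $\mathbb B(X,\gamma/2)$. On that ball, Cauchy's estimate shows that $\Psi$ is $(2b/\gamma)$-Lipschitz from the operator norm to the nuclear norm. The right side of (5) is therefore a contraction with ratio $(2b/\gamma)\cdot2\vartheta\delta=1/2$. Its fixed point is a uniform limit of holomorphic iterates, so
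$$Y(M,\theta)=\sum_{i\ge0}\theta^iY_i(M),\qquad\|Y_i(M)\|_*\le b\vartheta^{-i}. \tag{6}$$
Comparing coefficients in (5) gives $Y_0=\Psi$ and
$$Y_i=\sum_{a=1}^i\frac{(-1)^a}{a!}\sum_{i_1+\dots+i_a=i-a}\mathrm D^a\Psi[\Delta Y_{i_1},\dots,\Delta Y_{i_a}].$$
This recursion does not depend on $X$. The map $h^{a+1}\mathrm D^a\Psi$ is a polynomial of degree at most $(a+1)\ell$, and $a+1+\sum_l(2i_l+1)=2i+1$. By induction, $h^{2i+1}Y_i$ is a real polynomial of degree at most $(2i+1)\ell$.

Set $\zeta=\Gamma^{-2C_2}$, and let $m$ be the least integer with $\delta^{m/2}\le\zeta$. Define
$$\Pi(y)=\mathcal L\sum_{i=0}^mY_i(\mathcal L^*y),\qquad Q(y)=h(\mathcal L^*y)^{2m+1},\qquad F_0(y)=Q(y)\big(y-\Pi(y)\big).$$
Then $F_0$ is a polynomial map of degree at most $k_0=(2m+1)\ell+1\le k$.

### A.3 Verification

Let $|y-\mathcal LX|\le\zeta$ and $M=\mathcal L^*y$. By (1),
$$\|M-\Delta X-X\|\le2\zeta,\qquad\|M-X\|\le2\delta s\le\gamma/8.$$

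**The value is small.** Lemma A.1 and the Lipschitz bound give $\|\Psi(M-\Delta X)-X\|_*\le\zeta+4b\zeta/\gamma$. Since (5) is a contraction, $\|Y(M,1)-X\|_*$ is at most twice this. Bounding the tail by (6), we obtain
$$|y-\Pi(y)|=O(s\zeta/\gamma)\le\Gamma^2\zeta. \tag{7}$$

**The normal derivatives are large.** Let $w\perp\mathcal L(T_X)$ be a unit vector and let $Z=\mathcal L^*w$. Then $Z\perp T_X$ and $\|Z\|\le2$. The function $\mathrm D\Psi(\cdot)[Z]$ vanishes at $X$ and has nuclear norm at most $4b/\gamma$ on $\mathbb B(X,\gamma/2)$. The Schwarz lemma gives
$$\|\mathrm DY_0(M)[Z]\|_*\le16bs\delta/\gamma^2.$$
For $i\ge1$, Cauchy's estimate and (6) give $\|\mathrm DY_i(M)[Z]\|_*\le16b\vartheta^{-i}/\gamma$. Summing,
$$|\mathrm D\Pi(y)w|=O(s^2\delta/\gamma^2)=O(s^2\delta^{1/3})\le\tfrac14.$$
The polynomial $\tau\mapsto Q(y+\tau w)$ has no complex zero with $|\tau|\le\gamma/4$, so $|\mathrm DQ(y)w|\le4k_0|Q(y)|/\gamma$. We also have $k_0=O(C_2s\log^2\Gamma)$. For large $C_2$, (7) now yields
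$$|\mathrm DF_0(y)w|\ge|Q(y)|\big(\tfrac34-4k_0\Gamma^2\zeta/\gamma\big)\ge|Q(y)|/2.$$

Thus $\sigma_{d-p}(\mathrm DF_0(y))\ge|Q(y)|/2$, while $|F_0(y)|\le\Gamma^2\zeta|Q(y)|\le\varepsilon|Q(y)|/(8\sqrt d)$. Since $|Q(y)|\ge(2\kappa)^{-k}$, the map $F=8\sqrt d\,\varepsilon^{-1}(2\kappa)^kF_0$ satisfies the required inequality.

Finally, Lemma A.1 and (6) bound $F$ by $\Gamma^{O(k)}$ on a complex ball of radius $\gamma/32$ about $\mathcal LX$. Cauchy's estimates bound its coefficients by $\Gamma^{O(k)}$. ∎

## B Proof of Theorem 4.3: Tangent Recovery

**Step 1: Solving the Program.** Suppose that all the codes lie in $\mathcal X_\kappa$. Write the map of Proposition 4.2 as $F=B\phi$ and put $S_0=B^\top B$. At every data point, $\varepsilon^2H_{S_0}/t_{S_0}$ has at least $d-p$ eigenvalues of size at least $8d$. The left side of (3) is therefore at most $p+1/8$.

We have $\|S_0\|\le\Gamma^{O(k)}$. On positive semidefinite matrices of this size, the left side of (3) is $\Gamma^{O(k)}$-Lipschitz in $S$. After adding a small multiple of $I$ to $S_0$, we see that the feasible set contains a ball of radius $\Gamma^{-O(k)}$ within distance $\Gamma^{O(k)}$ of the origin. The ellipsoid method finds a feasible point in time $\mathrm{poly}(n)$. If it has not done so in that time, we set $\widehat S=0$.

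**Step 2: The Constraint Holds at the Anchors.** Condition on all the data. After multiplication by $\det(t_SI+\varepsilon^2H_S)>0$, each constraint (3) is one polynomial inequality in $S$ of degree at most $d$. By Fact D.3, the set of violated indices takes at most $(O(nd))^{D^2}$ values as $S$ varies.

A fixed set with more than $\beta n/(10N)$ elements misses the training indices with probability at most $\exp(-\beta\sqrt n/(10N))$. Take a union bound and use (2). Except with probability $\beta/10$, every $S$ feasible for the training data violates at most $\beta n/(10N)$ constraints in total. Except with a further probability $\beta/10$, a feasible $\widehat S$ then satisfies (3) at all anchors.

Also, except with probability $\beta/10$, the anchors are distinct and are not training indices.

**Step 3: Tangential Derivatives Are Small.** Now condition only on such a choice of indices and on the training data. The map $\widetilde F=(1,\widehat S^{1/2}\phi)$ is then fixed, and the anchors' perturbations retain their Gaussian law. The function
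$$(U_i,V_i)\mapsto\widetilde F\big(\mathcal L(U_iV_i^\top)+\xi_i\big)$$
has degree at most $2k$. Its variables are independent, with densities at most $1/\rho$. By Lemma D.2 and a union bound, except with probability $\beta/10$, all its partial derivatives at every anchor have norm at most $k^2\Gamma^{O(1)}|\widetilde F(y_i)|$.

By Lemma D.1, except with probability $\beta/10$, all the anchors' factors are tame and have full column rank. Every unit vector in $\mathcal L(T_i)$ is then $\mathcal L(\dot UV_i^\top+U_i\dot V^\top)$ with $\dot U,\dot V$ of norm $\Gamma^{O(1)}$. The symmetric model is identical, with $x_i$ in place of $(U_i,V_i)$. Setting $A_i=\varepsilon\,\mathrm D\widetilde F(y_i)/|\widetilde F(y_i)|$, we get
$$\|A_iP_{\mathcal L(T_i)}\|\le\tau:=\varepsilon k^2\Gamma^{O(1)}.$$
The implicit exponent depends only on $C_1$, and $k=O(C_2^2s\log^2\Gamma)$. A large $C_2$ therefore ensures $\tau\le\Gamma^{-C_1}$ and $p\tau^2\le1/6$.

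**Step 4: Identifying the Subspace.** We have $A_i^\top A_i=\varepsilon^2H_{\widehat S}(y_i)/t_{\widehat S}(y_i)$. Its $p$ smallest eigenvalues are at most $\tau^2$, so they contribute at least $p-1/6$ to the trace in (3). Every other eigenvalue $\lambda$ thus satisfies $1/(1+\lambda)\le1/2$, that is, $\lambda\ge1$. For a unit vector $w\in\mathcal L(T_i)$, it follows that
$$|(I-P_{\widehat E_i})w|\le|A_iw|\le\tau.$$
Both subspaces have dimension $p$, so their projectors differ by at most $\tau$. The five exceptional events have total probability at most $\beta/2$. ∎

## C Proof of Theorem 4.4: Reconstruction

The symmetric model follows from Lemmas 3.1 and D.1. We treat the general model and number the anchors $1,\dots,N$. Let
$$\mathfrak g=\{A\otimes I+I\otimes B:A,B\in\mathbb R^{r\times r}\}.$$
Its orthogonal complement among linear maps on $\mathbb W$ is $\mathfrak{sl}\otimes\mathfrak{sl}$. Every $K\in\mathfrak g$ satisfies $K(X)\in T_X$. We first prove a quantitative converse.

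### C.1 Tangent Spaces Determine the Symmetries

**Lemma C.1.** *Let $U=[u_1,\dots,u_s]$ be a perturbed factor. Let $K_1,\dots,K_s\in\mathfrak{sl}$ be fixed, with $\|K_1\|_F=1$. With probability at least $0.9$, the distance from $\sum_lK_lu_l$ to the column space of $U$ is at least $\Gamma^{-O(1)}$.*

*Proof.* Let $P$ project onto $\{u_2,\dots,u_s\}^\perp$. We claim that, with probability at least $0.97$,
$$\min_\lambda\|P(K_1-\lambda I)\|\ge\Gamma^{-O(1)}. \tag{8}$$
For $\tau>0$, let $\Lambda$ be the deterministic set of $\lambda$ such that $K_1-\lambda I$ is within $\tau$ of a matrix of rank at most $s-1$. Any $\lambda$ with $\|P(K_1-\lambda I)\|\le\tau$ belongs to $\Lambda$. Since $2s-2<r$, the diameter of $\Lambda$ is at most $2\tau$.

If $\Lambda$ is nonempty, fix $\lambda_0\in\Lambda$. Because $K_1$ is traceless, $K_1-\lambda_0I$ has a column $x$ with $|x|\ge r^{-1/2}$. If the minimum in (8) is at most $\tau$, then $|Px|\le3\tau$. On the other hand, apply Lemma D.1 to the projections of $u_2,\dots,u_s$ onto $x^\perp$. With probability at least $0.97$, the matrix $[x/|x|,u_2,\dots,u_s]$ is tame and has full column rank, so $|Px|\ge\Gamma^{-O(1)}$. This proves (8).

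Condition on $u_2,\dots,u_s$ satisfying (8), and put $v=\sum_{l\ge2}K_lu_l$. The distance in question is
$$|P(K_1u_1+v)\wedge Pu_1|\,/\,|Pu_1|.$$
Choose an orthonormal basis whose first $r-s+1\ge2$ vectors span the range of $P$. As polynomials in $z=u_1$, the coordinates of the wedge product have quadratic parts
$$(K_1z)_az_b-(K_1z)_bz_a,\qquad a\ne b,\quad a,b\le r-s+1.$$
Their coefficients include $(K_1)_{ac}$ for every $c\ne a$, as well as $(K_1)_{aa}-(K_1)_{bb}$. By (8), one of these has magnitude at least $\Gamma^{-O(1)}$. The variance of the corresponding coordinate is at least $\rho^4$ times its square. Fact D.4 bounds that coordinate below in magnitude by $\Gamma^{-O(1)}$ with probability $0.97$. Finally, $|u_1|\le\Gamma^{O(1)}$ with probability $0.97$. ∎

**Lemma C.2.** *With probability at least $1-\beta/10$, every linear map $K$ on $\mathbb W$ satisfies*
$$\max_{i\le N}\|P_{T_i^\perp}K(X_i)\|_F\ge\Gamma^{-O(1)}\operatorname{dist}(K,\mathfrak g).$$

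*Proof.* It suffices to treat $K\in\mathfrak{sl}\otimes\mathfrak{sl}$ of unit Frobenius norm. Fix such a $K$ and one code $X=UV^\top$. Write $K=\sum_aE_a\otimes B_a$, where the $E_a$ form an orthonormal basis of $\mathfrak{sl}$. Some $B_a$ has Frobenius norm at least $1/r$.

Apply Lemma C.1 to $V$ and $(B_a/\|B_a\|_F,0,\dots,0)$. With probability $0.9$, there is a unit vector $z$ orthogonal to the columns $v_l$ of $V$ such that $|z^\top B_av_1|\ge\Gamma^{-O(1)}$. Now
$$K(X)z=\sum_lK_lu_l,\qquad K_l=\sum_a(z^\top B_av_l)E_a\in\mathfrak{sl},$$
and $\|K_1\|_F\ge\Gamma^{-O(1)}$. Since $U$ is independent of $V$, we may apply Lemma C.1 again. The projection onto $T_X^\perp$ removes the column space of $U$ on the left and that of $V$ on the right. Hence, with probability at least $1/2$,
$$\|P_{T_X^\perp}K(X)\|_F\ge\Gamma^{-O(1)}\quad\text{and}\quad\|X\|_F\le\Gamma^{O(1)}.$$
The probability that this fails for all $N$ codes is at most $2^{-N}$. A union bound over a sufficiently fine net of unit maps $K$, of size $\Gamma^{O(r^4)}$, completes the proof. ∎

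### C.2 The Four Steps

Put $\mathbf U=[U_1,\dots,U_N]$ and $\mathbf V=[V_1,\dots,V_N]$. By Lemma D.1, with probability at least $1-\beta/10$, these two matrices and all $[U_i,U_j]$ and $[V_i,V_j]$ with $i\ne j$ are tame and have full rank. We work on this event and that of Lemma C.2.

**Step 1: Lifting.** For $i\ne j$, tame changes of row and column bases make $T_i$ and $T_j$ coordinate subspaces. Their intersection has dimension $2s^2$ and equals
$$\{U_iAV_j^\top+U_jBV_i^\top:A,B\in\mathbb R^{s\times s}\}.$$
The map $\mathcal L$ is nearly isometric on $T_i+T_j$. As in Lemma 3.1, we can therefore compute $\mathcal L(T_i\cap T_j)$ tamely. Consider the linear system
$$w_i\in\mathcal L(T_i),\qquad w_i-w_j\perp\mathcal L(T_i\cap T_j)\quad(i\ne j), \tag{9}$$
written with orthogonal projectors. A vector $w_i\in\mathcal L(T_i)$ encodes the functional $\varphi_i=\langle w_i,\mathcal L(\cdot)\rangle$ on $T_i$. Every matrix $\Phi$ gives a solution $w(\Phi)$ through $\varphi_i=\langle\Phi,\cdot\rangle$. The map $\Phi\mapsto w(\Phi)$ is tame and injective, because $w(\Phi)$ determines $\Phi\mathbf V$.

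Conversely, suppose that $w$ satisfies (9) up to error $\tau$. Write $\approx$ for equality up to $\Gamma^{O(1)}\tau$. Define $f_i\in\mathbb R^{r\times s}$ and $g_i\in\mathbb R^{s\times r}$ by
$$\varphi_i(AV_i^\top)=\langle f_i,A\rangle,\qquad\varphi_i(U_iB)=\langle g_i,B\rangle.$$
The functionals $\varphi_i$ and $\varphi_j$ nearly agree on the matrices $U_jAV_i^\top$. This says that $U_j^\top f_i\approx g_jV_i$, and for $i=j$ the relation holds automatically. Stacking the blocks gives $\mathbf U^\top f\approx g\mathbf V$.

Put $\Phi=(\mathbf U^\top)^+g$. Then $f\approx\Phi\mathbf V$. Hence $g\mathbf V\approx\mathbf U^\top\Phi\mathbf V$, and so $g\approx\mathbf U^\top\Phi$. It follows that $w\approx w(\Phi)$. Thus (9) is tame, and its solution space is exactly $\{w(\Phi)\}$.

Compute an orthonormal basis $w(\Phi_1),\dots,w(\Phi_{r^2})$ of the solutions. The map $\mathcal SZ=(\langle\Phi_a,Z\rangle)_a$ is tame and invertible. Let $W_i$ be the known matrix with rows $w_i(\Phi_a)^\top$. Then $\mathcal SZ=W_i\mathcal LZ$ for $Z\in T_i$, so we obtain $\mathcal SX_i$ and $\mathcal S(T_i)$. We also obtain $\mathcal L\mathcal S^{-1}$ from the equations
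$$(\mathcal L\mathcal S^{-1})\,W_iP_{\mathcal L(T_i)}=P_{\mathcal L(T_i)}.$$
These are tame and have a unique solution, since $Z=(Z(\mathbf V^\top)^+)\mathbf V^\top$ expresses any $Z$ as a sum of tangent vectors of norm at most $\Gamma^{O(1)}\|Z\|_F$.

**Step 2: Symmetries.** Solve the linear conditions $K\mathcal SX_i\in\mathcal S(T_i)$ for $K$. By Lemma C.2, this system is tame and its solution space is $\widetilde{\mathfrak g}=\mathcal S\mathfrak g\mathcal S^{-1}$.

**Step 3: Splitting.** Write $(A,B)$ for $\mathcal S(A\otimes I+I\otimes B)\mathcal S^{-1}$. The traceless elements of $\widetilde{\mathfrak g}$ are exactly those with $A,B\in\mathfrak{sl}$. For two of them, let $\pi(K,K')$ be the projection of $KK'$ onto $\widetilde{\mathfrak g}^\perp$. Then
$$\pi\big((A,B),(A',B')\big)=\iota(A\otimes B'+A'\otimes B),$$
where $\iota$ is a tame injection on $\mathfrak{sl}\otimes\mathfrak{sl}$.

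Draw a standard Gaussian traceless element $K=(A,B)$. With probability at least $1-\beta/10$, both $\|A\|_F$ and $\|B\|_F$ lie in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$. The map $(A',B')\mapsto A\otimes B'+A'\otimes B$ has kernel $\mathbb R(A,-B)$. Its nonzero singular values are $\|A\|_F$, $\|B\|_F$ and $(\|A\|_F^2+\|B\|_F^2)^{1/2}$.

We can therefore find $K'$ in the kernel of $\pi(K,\cdot)$ and scale it so that $\pi(K',K')=-\pi(K,K)$. Then $K'=\pm(A,-B)$, and $(K\pm K')/2$ are $(A,0)$ and $(0,B)$ in some order. Taking the kernel of $\pi$ against each of these and adjoining the identity gives the two algebras
$$\mathfrak a_L=\{\mathcal S(A'\otimes I)\mathcal S^{-1}\},\qquad\mathfrak a_R=\{\mathcal S(I\otimes B')\mathcal S^{-1}\}.$$
If their order is reversed, we compose $\mathcal S$ with transposition in the analysis.

**Step 4: Coordinates.** Draw a standard complex Gaussian element $K=\mathcal S(I\otimes B)\mathcal S^{-1}$ of the complexification of $\mathfrak a_R$. Since $\mathcal S$ is tame, $B$ has the law of $B_0+\sigma G$, where $\sigma\ge\Gamma^{-O(1)}$ and $G$ is an independent standard complex Gaussian matrix.

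If $\sigma_{r-1}(B-zI)\le2\tau$, then the first $r-1$ columns of $B-zI$ have least singular value at most $2\tau$. For fixed $z$, this has probability at most $\Gamma^{O(1)}\tau^4$ by Lemma D.1. Take a union bound over a $\tau$-net of a disc of radius $\Gamma^{O(1)}$, which has $\Gamma^{O(1)}\tau^{-2}$ points. With probability at least $1-\beta/10$, we get
$$\|B\|\le\Gamma^{O(1)},\qquad\sigma_{r-1}(B-zI)\ge\Gamma^{-O(1)}\quad\text{for all }z\in\mathbb C.$$

Choose any eigenvalue $z$ of $K$. Then $K-zI$ is tame, and its kernel is $\mathcal S(\mathbb C^rv^\top)$ for a unit vector $v$. This step does not need a well-conditioned eigenvalue. If $z$ is an eigenvalue of a perturbation of $K$, then $B-zI$ is correspondingly close to a tame matrix of rank $r-1$, and we use that matrix as the exact object.

In an orthonormal basis of this kernel, $\mathcal S(A\otimes I)\mathcal S^{-1}$ acts as $\varrho(A)=R^{-1}AR$, for a tame invertible complex matrix $R$. To pass to real coordinates, solve
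$$\varrho(A)J=J\overline{\varrho(A)}$$
for $J$, with $A$ ranging over the matrices that correspond to an orthonormal basis of $\mathfrak a_L$. The equations say that $RJ\bar R^{-1}$ commutes with every real matrix. They are tame, because
$$\sum_{a,b}\|e_ae_b^\top Y-Ye_ae_b^\top\|_F^2=2r\operatorname{dist}(Y,\mathbb CI)^2.$$
Thus $J=cR^{-1}\bar R$. Normalize $J$ so that $J\bar J=I$, which makes $|c|=1$. The tame real-linear system $J\bar x=x$ has solution space $c^{1/2}R^{-1}\mathbb R^r$. In a real orthonormal basis of this space, the action becomes
$$\varrho_L\big(\mathcal S(A\otimes I)\mathcal S^{-1}\big)=R_L^{-1}AR_L,$$
with $R_L$ real, tame and invertible. Exchanging the two algebras gives $\varrho_R$ and $R_R$, with a further failure probability of $\beta/10$.

Finally, let $v_0$ be a unit vector spanning the range of $\varrho_L^{-1}(e_1e_1^\top)\varrho_R^{-1}(e_1e_1^\top)$. It is a multiple of $\mathcal S(R_Le_1e_1^\top R_R^\top)$. Define
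$$\widehat{\mathcal S}(e_ae_b^\top)=\varrho_L^{-1}(e_ae_1^\top)\,\varrho_R^{-1}(e_be_1^\top)\,v_0.$$
Then $\widehat{\mathcal S}=\mathcal S\mathcal M$, where $\mathcal M$ is a tame nonzero multiple of $R_L\otimes R_R$. The output $(\mathcal L\mathcal S^{-1})\widehat{\mathcal S}$ equals $\mathcal L\mathcal M$. The five exceptional events have total probability at most $\beta/2$. ∎

## D Technical Lemmas

**Lemma D.1.** *Let $A=\bar A+\rho G$ be an $a\times b$ matrix, with $\bar A$ fixed. If $G$ is standard real Gaussian and $b\le a$, then $\Pr(\sigma_b(A)\le\tau)\le b^{3/2}\tau/\rho$. If $G$ is standard complex Gaussian and $b<a$, the probability is at most $b^3(\tau/\rho)^4$.*

*Proof.* If $\sigma_b(A)\le\tau$, some column is within $\sqrt b\,\tau$ of the span of the others. Condition on the other columns. Their orthogonal complement has real dimension at least one in the first case and complex dimension at least two in the second. Bound the Gaussian density on that complement and sum over the columns. ∎

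Whenever we deduce tameness from this lemma, the upper bound on the norm follows from Markov's inequality.

**Lemma D.2.** *Let $F$ be a nowhere vanishing vector-valued polynomial of degree at most $m$ in one real variable. If $x$ has density at most $B$, then*
$$\Pr\big(|F'(x)|\ge\Lambda|F(x)|\big)\le16Bm^2/\Lambda.$$

*Proof.* A nonzero scalar polynomial $f$ with complex roots $z_j$ satisfies $f'/f=\sum_j(x-z_j)^{-1}$. Hence $|f'(x)|\ge\Lambda|f(x)|/4$ forces $x$ to lie within $4m/\Lambda$ of a root. This has probability at most $8Bm^2/\Lambda$.

Take $f=\langle g,F\rangle$ for an independent standard Gaussian vector $g$. For each $x$, the inequalities $|f(x)|\le2|F(x)|$ and $|f'(x)|\ge|F'(x)|/2$ hold together with probability at least $1/2$. Averaging over $x$ proves the claim. ∎

**Fact D.3 (Pollack and Roy, 1993).** *A family of $n$ real polynomials of degree at most $d$ in $v\le n$ variables realizes at most $(O(nd))^v$ sign vectors in $\{-1,0,1\}^n$.*

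**Fact D.4 (Carbery and Wright, 2001).** *If $f$ is a nonconstant polynomial of degree at most two in independent standard Gaussian variables, then $\Pr\big(|f|\le\tau\sqrt{\operatorname{Var}f}\big)=O(\sqrt\tau)$.*
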